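\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CADD}{\mathsf{CADD}}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Pm}{\mathcal{P}_{\mu_0}}
\newcommand{\Pn}{\mathcal{P}_{\nu_0}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Uniform First-Order Optimality in Robust Quickest Change Detection with Wasserstein Ambiguity Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider quickest change detection when the pre- and post-change distributions are only known to lie in Wasserstein balls around two training samples. For fixed balls of order one, the CUSUM test of the pair closest in KL divergence is known to be asymptotically minimax under a side condition. We show that this guarantee is not uniform: the delay of that test can be a power of the average run length $\gamma$ when delay $O(\log\gamma)$ is attainable. We then construct a test whose guarantee is uniform and holds for balls of any order. Its worst-case delay at level $\gamma$ is at most $1+\epsilon$ times the worst-case delay, at level $\gamma^{1+\epsilon}$, of an oracle that knows both distributions. Here $\epsilon=(\log\gamma)^{-1/4+o(1)}$ does not depend on the training data, the radii or the dimension. The test is a bank of CUSUM statistics obtained from convex programs in $n+2$ variables, where $n$ is the training sample size.
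\end{abstract}

\section{Introduction}\label{sec:intro}

In quickest change detection, one watches a data stream and must raise an alarm soon after its distribution changes, while keeping the average run length (ARL) to a false alarm above a level $\gamma$. If both distributions are known, the cumulative sum (CUSUM) test \cite{page} is optimal \cite{lorden,moustakides}. If they are only known to belong to two {\it ambiguity sets}, the standard approach is to run the CUSUM test of a pair of least favorable distributions (LFDs). This is exactly minimax under joint stochastic boundedness \cite{uvm}. Under weak stochastic boundedness, the pair closest in Kullback-Leibler (KL) divergence gives a test that is minimax to first order as $\gamma\to\infty$ \cite{molloy}.

The work closest to ours is that of Xie \cite{xie}, where the sets are Wasserstein balls of order one around two empirical distributions. Building on \cite{gao}, Theorem~1 of \cite{xie} finds a KL-closest pair on the $n$ training points by a convex program with $2n^2+2n$ variables. Theorem~2 of \cite{xie} deduces first-order optimality, provided that the likelihood ratio of this pair has mean at most one under every pre-change distribution. The ratio is undefined off the training points, and the smoothing and binning proposed there carry no guarantee. For a test based on one observation, an optimal extension off the training points is given in \cite{xgx}. Balls of higher order are treated in \cite{xlv} when the pre-change distribution is known.

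More recent work replaces the likelihood ratio by an e-variable, that is, a nonnegative function with mean at most one under every pre-change distribution \cite{shin}. The best worst-case growth rate of an e-variable equals the minimum KL divergence in wide generality \cite{safe,numeraire}, including all convex weakly compact classes \cite{grow}. Sharp coefficients of $\log\gamma$ for composite pre-change classes are obtained in \cite{ramramdas,ramdas}.

In these asymptotic results the model is held fixed while $\gamma$ grows. Data-driven sets, however, vary with the training data, and their radii shrink as more data are collected. A single observation may then carry evidence comparable to $\log\gamma$, and the KL divergence no longer determines the delay. We show that one outlier in the training data can make the test of \cite{xie} exponentially slower than necessary.

Our main contribution is a test that is first-order optimal {\it uniformly} over all training sets, radii, sample spaces and Wasserstein orders. It matches the oracle tradeoff between delay and $\log\gamma$ within a factor $1+\epsilon$ in each coordinate, where $\epsilon\to0$ depends on $\gamma$ alone. It needs no stochastic boundedness condition and is defined on the whole sample space. To build it, we extend the convex reformulation of \cite{xie} to every order and to general concave criteria. We are not aware of an earlier uniform guarantee with leading constant one in the absence of joint stochastic boundedness.

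Section~\ref{sec:setup} states the problem. Section~\ref{sec:theory} presents the convex program, the test and its guarantee. Section~\ref{sec:example} compares it with the KL-based test on an explicit example, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Problem Setup}\label{sec:setup}

Independent observations $X_1,X_2,\ldots$ take values in a complete separable metric space $(\cX,c)$. They have distribution $\mu$ before an unknown deterministic time $\tau\ge1$ and distribution $\nu$ from time $\tau$ on. We write $\bE_\tau^{\mu,\nu}$ for the corresponding expectation, $\bE_\infty^\mu$ when no change occurs, and $\bE^\mu f=\int f\,d\mu$. A likelihood ratio $d\nu/d\mu$ is set to $+\infty$ on the singular part of $\nu$, and $0\cdot\infty=0$.

\subsection{Performance Criteria}

The ARL of a stopping time $T\ge1$ is $\bE_\infty^\mu[T]$. Its delays in the sense of Lorden \cite{lorden} and Pollak \cite{pollak} are
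\begin{align*}
\WADD^{\mu,\nu}(T)&=\sup_{\tau}\esssup\bE_\tau^{\mu,\nu}[(T-\tau+1)^+\mid X_1^{\tau-1}],\\
\CADD^{\mu,\nu}(T)&=\sup_{\tau}\bE_\tau^{\mu,\nu}[T-\tau+1\mid T\ge\tau],
\end{align*}
where the last supremum is over $\tau$ with $\bP_\infty^\mu(T\ge\tau)>0$. We have $\CADD\le\WADD$. Both count the alarm sample, so they exceed the delays of \cite{xie} by exactly one.

We use Ville's inequality repeatedly: a nonnegative supermartingale started at one ever reaches $A$ with probability at most $1/A$. Together with \cite[Theorem~2]{lorden} and Wald's identity, it gives the following standard bound. Suppose that a score $\ell\le\ell_{\max}$ satisfies $\bE^\mu e^\ell\le1$ and $\bE^\nu\ell\ge I>0$. Then the CUSUM test $S_t=(S_{t-1})^++\ell(X_t)$, $S_0=0$, with threshold $\log\gamma$ has
\begin{equation}\label{eq:wald}
\text{ARL}\ge\gamma,\qquad \WADD^{\mu,\nu}\le(\log\gamma+\ell_{\max})/I.
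\end{equation}

\subsection{Uncertainty Model}

Let $\mu_0$ and $\nu_0$ be the empirical distributions of training samples $x_1,\ldots,x_{n_1}$ and $y_1,\ldots,y_{n_2}$, and let $n=n_1+n_2$. For $1\le p<\infty$, let $\mathsf W_p(P,Q)^p$ be the minimum of $\bE[c(X,Y)^p]$ over all couplings of $P$ and $Q$. Given $r_1,r_2>0$, the ambiguity sets are the convex sets
\[
\Pm=\{\mu:\mathsf W_p(\mu,\mu_0)\le r_1\},\ \
\Pn=\{\nu:\mathsf W_p(\nu,\nu_0)\le r_2\}.
\]

For $p=1$ we put $Z_{ij}=\{x_i,y_j\}$. For $p>1$ we assume that $\cX$ is geodesic, as is any closed convex subset of a Banach space, and we let $Z_{ij}$ be a geodesic segment from $x_i$ to $y_j$. Let $Z=\bigcup_{i,j}Z_{ij}$. Thus $Z$ is the training set when $p=1$.

\subsection{Minimax and Oracle Delays}

Let $C(\gamma)$ contain the stopping times whose ARL is at least $\gamma$ under every $\mu\in\Pm$. The minimax delays are
\begin{align*}
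D_{\rm L}(\gamma)&=\inf_{T\in C(\gamma)}\ \sup_{\mu\in\Pm,\nu\in\Pn}\WADD^{\mu,\nu}(T),\\
D_{\rm P}(\gamma)&=\inf_{T\in C(\gamma)}\ \sup_{\mu\in\Pm,\nu\in\Pn}\CADD^{\mu,\nu}(T).
\end{align*}
We compare them with the oracle delay
\[
D_0(\gamma)=\sup_{\mu,\nu}\ \inf_{T:\,\bE_\infty^\mu[T]\ge\gamma}\CADD^{\mu,\nu}(T),
\]
where the supremum is over $\mu\in\Pm$ and $\nu\in\Pn$ with finite support in $Z$. The oracle is told both distributions, has only one false alarm constraint, and is judged by the smaller delay criterion. Hence $D_0\le D_{\rm P}\le D_{\rm L}$.

\section{Robust Stopping Time and Uniform Guarantee}\label{sec:theory}

We first find an optimal e-variable and a pair of LFDs for a general concave utility. We then combine the solutions for finitely many utilities into one stopping time.

\subsection{Least Favorable Distributions}

A {\it utility} is a concave nondecreasing function $U:(0,\infty)\to\mathbb R$ with $U(0+)=-\infty$, extended to $[0,\infty]$ by limits. Let $v(U)$ be the value of the following convex program in $\alpha\in(0,\infty)^{n_1}$, $\beta\in\mathbb R^{n_2}$ and $\lambda_1,\lambda_2\ge0$:
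\begin{equation}\label{eq:program}
\begin{aligned}
\max\quad&\frac1{n_2}\sum_j\beta_j-\lambda_2r_2^p\\
\text{s.t.}\quad&\frac1{n_1}\sum_i\alpha_i+\lambda_1r_1^p\le1,\\
&\beta_j\le\lambda_2c(z,y_j)^p+U\big(\alpha_i+\lambda_1c(z,x_i)^p\big)\\
&\qquad\text{for all }i,j\text{ and all }z\in Z_{ij}.
\end{aligned}
\end{equation}

\begin{theorem}[LFD]\label{thm:lfd}
The program \eqref{eq:program} has a solution. Given one, define on all of $\cX$
\[
f_U(x)=\min_i\{\alpha_i+\lambda_1c(x,x_i)^p\}.
\]
\begin{enumerate}
\item[(i)] For all $\mu\in\Pm$ and $\nu\in\Pn$, we have $\bE^\mu f_U\le1$ and $\bE^\nu U(f_U)\ge v(U)$.
\item[(ii)] There are $\mu_U\in\Pm$ and $\nu_U\in\Pn$, each supported on at most $n+2$ points of $Z$, such that $\bE^{\nu_U}U(f)\le v(U)$ for every $f:\cX\to[0,\infty]$ with $\bE^{\mu_U}f\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lfd}.
\end{proof}

The data enter \eqref{eq:program} only through the distances $c(x_i,y_j)$. Each pair $(i,j)$ contributes two constraints if $p=1$. If $p>1$, it contributes one convex constraint, evaluated by a scalar minimization along the segment. The variables are those of the usual dual for a single Wasserstein ball \cite{kuhn,kleywegt}, and the reduction to endpoints for $p=1$ goes back to \cite{gao}.

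\begin{remark}
The segments are needed when $p>1$. Take $\cX=[0,1]$, $p=2$, $x_1=0$, $y_1=1$, $n=2$ and $r_1=r_2=1/2$. The balls share the point mass at $1/2$, but no distribution on $\{0,1\}$.
\end{remark}

\begin{corollary}\label{cor:kl}
The pair $(\mu_{\log},\nu_{\log})$ minimizes $\KL(\nu\|\mu)$ over $\Pm\times\Pn$, and the minimum is $I=v(\log)$. The function $f_{\log}$ is a version of the likelihood ratio of every minimizing pair.
\end{corollary}
\begin{proof}
Write $f=f_{\log}$ and $d\mu_f=f\,d\mu/\bE^\mu f$. By part (i),
\[
\KL(\nu\|\mu)=\KL(\nu\|\mu_f)+\bE^\nu\log f-\log\bE^\mu f\ge v(\log),
\]
and equality forces $d\nu=f\,d\mu$. Part (ii), applied to $d\nu_{\log}/d\mu_{\log}$, shows that equality is attained.
\end{proof}

So the side condition of \cite[Theorem~2]{xie} always holds for this version of the likelihood ratio. This is an explicit instance of the duality in \cite{safe,grow}. As Section~\ref{sec:example} shows, it is not enough for a uniform guarantee.

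\subsection{Uniformly Optimal Stopping Time}

Fix $\epsilon\in(0,1/5]$ and put
\[
\delta=\frac{\epsilon}{20},\quad b=\log\gamma,\quad h=\frac{\delta^2b}{2\log(1/\delta)},\quad\theta=\frac\delta h.
\]
Define the levels $h_k=(1+\delta)^kh$ and $A_k=e^{h_k}$ for $k\ge0$. Let $m$ be the least $k$ with $h_k\ge3b$, and let $M=\lceil\delta^{-10}\rceil$. Both $m$ and $M$ depend only on $\epsilon$. With the truncation
\[
g(x)=\min\Big\{x,\ \frac{x+(1-2\delta)h}{2},\ (1-\delta)h\Big\},
\]
define
\begin{align*}
u_0(y)&=\big(1-e^{-\theta g(\log y)}\big)/\delta,\\
u_k(y)&=\min\Big\{1,\frac{(y-A_{k-1})^+}{A_k-A_{k-1}}\Big\},\quad 1\le k\le m.
\end{align*}
The mean of $u_0$ measures the steady drift produced by observations with evidence below $h$. The mean of $u_k$ measures how often one observation produces a jump of about $h_k$ or more. The least favorable distributions can trade these quantities against each other, so we solve one program for each way of weighting them.

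For $w=(w_0,\ldots,w_m)\in\{1,\ldots,M\}^{m+1}$, let
\[
U_w=\sum_{k=0}^mw_ku_k,\qquad f_w=f_{U_w}.
\]
Although $u_1,\ldots,u_m$ are not concave, the points $A_k$ are so far apart that every $U_w$ is a utility under \eqref{eq:large} below. We add an index $w=0$ with $f_0\equiv1$. The resulting index set $\cW$ has $K=M^{m+1}+1$ elements. The scores are
\begin{equation}\label{eq:score}
\ell_w=\log\Big\{\Big(1-\frac1{M^2}\Big)f_w+\frac1{KM^2}\sum_{w'\in\cW}f_{w'}\Big\}.
\end{equation}
Each score nearly keeps the drift of $f_w$ and inherits the large jumps of all the others.

Finally, let $B(s)$ be the largest power of two dividing $s\ge1$, and let $B(0)=1$. Starting from $S_0^w=0$, set
\begin{equation}\label{eq:rule}
\begin{aligned}
S_t^w&=\max\{S_{t-1}^w,\ \log B(t-1)\}+\ell_w(X_t),\\
\cT&=\inf\Big\{t\ge1:\max_{w\in\cW}S_t^w\ge(1+\delta)\log\gamma\Big\}.
\end{aligned}
\end{equation}
These are CUSUM recursions whose floor is raised at dyadic times. The raised floor lets one threshold serve every scale of delay, much as dyadic intervals do in online learning \cite{daniely}.

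\begin{theorem}[Uniform Optimality]\label{thm:opt}
Let $\epsilon\in(0,1/5]$, $\delta=\epsilon/20$, and
\begin{equation}\label{eq:large}
\log\gamma\ge100\,\delta^{-4}\log^3(1/\delta).
\end{equation}
For every sample space, order, training set and pair of radii as in Section~\ref{sec:setup}, we have $\cT\in C(\gamma)$ and
\[
\sup_{\mu\in\Pm,\nu\in\Pn}\WADD^{\mu,\nu}(\cT)\le(1+\epsilon)\,D_0(\gamma^{1+\epsilon}).
\]
In particular,
\[
D_0(\gamma)\le D_{\rm P}(\gamma)\le D_{\rm L}(\gamma)\le(1+\epsilon)\,D_0(\gamma^{1+\epsilon}).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

Thus ignorance of the two distributions has no first-order cost, however the ambiguity sets vary with $\gamma$. For $p=1$, pairs on the training points remain least favorable in this uniform sense, although they need not minimize the KL divergence.

Condition \eqref{eq:large} allows
\begin{equation}\label{eq:rate}
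\epsilon=O\big((\log\log\gamma)^{3/4}(\log\gamma)^{-1/4}\big)
\end{equation}
with an absolute constant. The number of programs and of recursions is at most $K=\exp\{O(\epsilon^{-1}\log^2(1/\epsilon))\}$. For fixed $\epsilon$ it depends on neither $n$ nor $\gamma$, and for the smallest admissible $\epsilon$ it is $\gamma^{o(1)}$.

\subsection{Fixed Sets and Other Ambiguity Sets}

Theorem~\ref{thm:opt} contains the optimality conclusion of \cite{xie}, now for every order and with no side condition.

\begin{corollary}\label{cor:fixed}
Let the balls be fixed and disjoint, and let $\epsilon$ satisfy \eqref{eq:large} and \eqref{eq:rate}. As $\gamma\to\infty$, the worst-case delays of $\cT$ under both criteria, $D_{\rm L}(\gamma)$ and $D_{\rm P}(\gamma)$ all equal $(1+o(1))\log\gamma/I$.
\end{corollary}
\begin{proof}
By Corollary~\ref{cor:kl}, $I>0$. By \eqref{eq:everywhere} in the Appendix, the score $\min\{\log f_{\log},\max_j\beta_j\}$ has mean at least $I$ under every $\nu\in\Pn$. Hence \eqref{eq:wald} gives $D_0(\gamma^{1+\epsilon})\le((1+\epsilon)\log\gamma+O(1))/I$, and Theorem~\ref{thm:opt} yields the upper bound.

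For the lower bound, apply Lemma~\ref{lem:lower} of the Appendix to $(\mu_{\log},\nu_{\log})$ with $N=\lceil\log\gamma/I\rceil$ and $a=\rho\log\gamma$, where $0<\rho<1$. The law of large numbers gives $D_0(\gamma)\ge(\rho-o(1))\log\gamma/I$. Let $\rho\uparrow1$.
\end{proof}

The proof of Theorem~\ref{thm:opt} uses the Wasserstein structure only through convexity and Theorem~\ref{thm:lfd}. It therefore applies to any two convex ambiguity sets that admit functions $f_U$ and finitely supported pairs $(\mu_U,\nu_U)$ satisfying the inequalities in (i) and (ii).

\section{Comparison with the KL-Based Test}\label{sec:example}

Take $\cX=\mathbb R$ and $p=1$, and let $N$ be a positive multiple of ten. The pre-change sample has nine points at $0$ and one at $1$. The post-change sample has $N/10$ points at $0$, $9N/10-1$ points at $1$, and one outlier at $R=1+1.3N$. The radii are $r_1=0.65e^{-6N}$ and $r_2=0.65$.

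\begin{proposition}\label{prop:example}
Let $\gamma>12$. In this example $D_{\rm L}(\gamma)\le50\log\gamma+16$. Take any pair solving the program of \cite[Theorem~1]{xie}, any extension of its log-likelihood ratio to $\mathbb R$, and any threshold for which the resulting CUSUM test $T$ lies in $C(\gamma)$. Then
\[
\sup_{\mu\in\Pm,\nu\in\Pn}\CADD^{\mu,\nu}(T)\ge\tfrac14\min\{N,(\gamma/12)^{0.45}\}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:example}.
\end{proof}

The KL-closest pair spends the whole post-change budget on the outlier. The resulting test is then unprotected against a distribution that spends the budget on the bulk of the data.

By Theorem~\ref{thm:opt}, the delay of $\cT$ is at most $(50+o(1))\log\gamma$, uniformly in $N$. If $N$ is a large multiple of $\log\gamma$, so that $r_1$ is a negative power of $\gamma$, the KL-based test loses an arbitrarily large constant factor. If $N\ge\sqrt\gamma$, its delay is at least of order $\gamma^{0.45}$. This does not contradict \cite{xie}, where the sets do not vary with $\gamma$.

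\section{Conclusions and Discussions}\label{sec:conclusion}

A finite bank of CUSUM statistics attains the oracle tradeoff to first order, uniformly over Wasserstein ambiguity sets, while the KL-based test does not. Three questions remain. First, the uniform comparison is with the oracle at level $\gamma^{1+\epsilon}$, and we do not know the smallest possible inflation of $\gamma$. Second, the constants in \eqref{eq:large} and the size of the bank are far too large for direct use, so the result should be read as an asymptotic one. It would be useful to know whether a bank of size polynomial in $1/\epsilon$ suffices. Third, the radii are taken as given, and their choice from data is not addressed here.

\appendices

\section{Proof of Theorem~\ref{thm:lfd}}\label{app:lfd}

\emph{Existence.} The point $\alpha_i=1$, $\beta_j=U(1)$, $\lambda_1=\lambda_2=0$ is feasible. Consider the feasible points with objective at least $U(1)$. The first constraint bounds $\alpha$ and $\lambda_1$, and the constraints at $z=y_j$ then bound $\beta$ from above. The objective now bounds $\lambda_2$ from above and $\beta$ from below. Since $U(0+)=-\infty$, the constraints at $z=x_i$ keep each $\alpha_i$ away from zero. This set is therefore compact, and a solution exists.

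\emph{Part (i).} For $a,a'\ge0$, the function $a\,c(\cdot,x_i)^p+a'c(\cdot,y_j)^p$ attains its infimum over $\cX$ on $Z_{ij}$. For $p=1$ this follows from the triangle inequality. For $p>1$ and any $x$, the point of the segment at distance $\min\{c(x,x_i),c(x_i,y_j)\}$ from $x_i$ is no farther than $x$ from either endpoint.

Fix $x,i,j$, and let $\rho\ge0$ be a supergradient of $U$ at $\alpha_i+\lambda_1c(x,x_i)^p$. Let $z\in Z_{ij}$ be a minimizer as above, with $a=\rho\lambda_1$ and $a'=\lambda_2$. By the tangent inequality for $U$, the right side of the last constraint in \eqref{eq:program} is no larger at $z$ than at $x$. So the constraint also holds at $x$. Minimizing over $i$ gives
\begin{equation}\label{eq:everywhere}
U(f_U(x))\ge\beta_j-\lambda_2c(x,y_j)^p\quad\text{for all }x\text{ and }j.
\end{equation}
Integrate \eqref{eq:everywhere} against an optimal coupling of $\nu$ and $\nu_0$, and integrate $f_U(x)\le\alpha_i+\lambda_1c(x,x_i)^p$ against one of $\mu$ and $\mu_0$. This proves (i).

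\emph{Part (ii).} We use the Karush--Kuhn--Tucker theorem for a continuous, compactly indexed family of convex constraints \cite[Chs.~VI--VII]{hul}. Under strict feasibility, the gradient of the objective at a solution is a nonnegative combination of subgradients of tight constraints. By Carath\'eodory's theorem, $n+2$ terms suffice. Strict feasibility holds with $\alpha_i=1/2$, small positive $\lambda_1,\lambda_2$, and very negative $\beta$.

We obtain a multiplier $s\ge0$ for the first constraint and at most $n+2$ tight triples $(i_l,j_l,z_l)$. Each triple has a weight $\pi_l>0$ and a supergradient $\rho_l\ge0$ of $U$ at $e_l=\alpha_{i_l}+\lambda_1c(z_l,x_{i_l})^p$. They satisfy
\begin{align*}
\sum_{l:j_l=j}\pi_l&=\frac1{n_2},&\sum_l\pi_lc(z_l,y_{j_l})^p&\le r_2^p,\\
\sum_{l:i_l=i}\pi_l\rho_l&=\frac s{n_1},&\sum_l\pi_l\rho_lc(z_l,x_{i_l})^p&\le sr_1^p.
\end{align*}
The two inequalities are equalities if $\lambda_2>0$ and $\lambda_1>0$, respectively. The first constraint of \eqref{eq:program} is tight if $s>0$. It follows that
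\[
\sum_l\pi_lU(e_l)=v(U),\qquad\sum_l\pi_l\rho_le_l=s.
\]
Let $\nu_U$ put mass $\pi_l$ at $z_l$. If $s>0$, let $\mu_U$ put mass $\pi_l\rho_l/s$ at $z_l$. If $s=0$, all $\rho_l$ vanish and we take $\mu_U=\mu_0$. The relations above exhibit couplings that place both distributions in their balls. For $f$ as in (ii),
\begin{align*}
\bE^{\nu_U}U(f)&\le\sum_l\pi_l\{U(e_l)+\rho_l(f(z_l)-e_l)\}\\
&=v(U)+s(\bE^{\mu_U}f-1)\le v(U).
\end{align*}
This proves (ii).\qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Write $\Lambda=\log(1/\delta)$. Since $\delta\le1/100$, we have $3b/h\le\delta^{-3}$. Hence $m+4\le4\Lambda/\delta$. Also $m\ge2$ and $\log M\le11\Lambda$, while \eqref{eq:large} gives $\delta h\ge50\Lambda^2/\delta$. Therefore
\begin{equation}\label{eq:sizes}
\begin{gathered}
h\ge\delta^3b,\qquad h\ge1/\delta,\qquad m\le\delta^{-2},\\
\log(KM^2)\le(m+4)\log M\le\delta h.
\end{gathered}
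\end{equation}
Multiplying $e^{\delta h/2}\ge M^3$ by $e^{\delta h/2}\ge\delta h/2$ also gives $e^{\delta h}-1\ge3Mh$.

We check that $U_w$ is a utility. The function $u_0$ is concave and nondecreasing, tends to $-\infty$ at zero, and is constant on $[A_0,\infty)$. The left slope of $U_w$ at $A_0$ is at least $e^{-\delta}/(2hA_0)\ge1/(3hA_0)$. Its right slope is at most $M/(A_0(e^{\delta h}-1))\le1/(3hA_0)$. The later slopes $w_k/(A_k-A_{k-1})$ are nonincreasing, because $(A_{k+1}-A_k)/(A_k-A_{k-1})\ge e^{\delta h}-1\ge M$. So $U_w$ is concave.

We need two lemmas. The first is a finite-sample form of Lai's change-of-measure argument \cite{lai}.

\begin{lemma}\label{lem:lower}
Let $\mu,\nu$ have finite support, and let $\xi_1,\xi_2,\ldots$ be independent copies of $\log(d\nu/d\mu)$ under $\nu$. For $a\in\mathbb R$, let $\hat\sigma=\inf\{t\ge1:\sum_{i\le t}\xi_i\ge a\}$. If $\bE_\infty^\mu[T]\ge\gamma'$, then for every integer $N\ge1$,
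\[
\CADD^{\mu,\nu}(T)\ge\bE[\hat\sigma\wedge N]-N^2e^a/\gamma'.
\]
\end{lemma}
\begin{proof}
Some $\tau$ with $\bP_\infty(T\ge\tau)>0$ satisfies $\bP_\infty(T<\tau+N\mid T\ge\tau)\le N/\gamma'$. Otherwise $N<\gamma'$ and $\bP_\infty(T>jN)<(1-N/\gamma')^j$ for all $j\ge1$, which gives $\bE_\infty[T]<\gamma'$.

Compute $\hat\sigma$ from $X_\tau,X_{\tau+1},\ldots$, so that it is independent of $\{T\ge\tau\}$. On $\{T-\tau+1=t<\hat\sigma\}$ with $t\ge1$, the likelihood ratio of the $t$ post-change observations is below $e^a$. Changing measure and summing over $t$ yields
\[
\bP_\tau(T-\tau+1<\hat\sigma\wedge N\mid T\ge\tau)\le e^aN/\gamma'.
\]
The claim follows because $\hat\sigma\wedge N\le N$.
\end{proof}

\begin{lemma}\label{lem:tilt}
If $\xi\in(-\infty,\infty]$ satisfies $\bE e^{-\xi}\le1$, then $\bE u_0(e^\xi)\ge0$ and
\[
\bE e^{\theta(\xi\wedge h_2)}\le1+\delta(1+7\delta)\,\bE u_0(e^\xi).
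\]
\end{lemma}
\begin{proof}
Put
\begin{align*}
G(x)&=u_0(e^x)-(1-e^{-x})/h,\\
H(x)&=(e^{\theta(x\wedge h_2)}-1)/\delta-u_0(e^x).
\end{align*}
Since $\bE G(\xi)\le\bE u_0(e^\xi)$, it suffices to prove $G\ge0$ and $H\le7\delta G$.

For $x\le(1-2\delta)h$ we have $g(x)=x$. Both $G$ and $H$ vanish at zero, both derivatives have the sign of $x$, and
\[
\frac{H'(x)}{G'(x)}=\frac{e^{2\theta x}-1}{1-e^{-(1-\theta)x}}.
\]
For $x<0$ this ratio is at most $2\theta/(1-\theta)$. For $x>0$ the numerator is at most $3\theta x$ and the denominator is at least $x/(x+2)$. In both cases the ratio is at most $4\delta$, and integration gives the claim.

For $x>(1-2\delta)h$ we have $u_0(e^x)\ge1-3\delta$ and $(e^{\theta h_2}-1)/\delta\le1+3\delta$. Thus $H\le6\delta$ and $G\ge1-4\delta$.
\end{proof}

\emph{Step 1: False alarms.} The recursion \eqref{eq:rule} gives
\begin{equation}\label{eq:unrolled}
S_t^w=\max_{0\le s<t}\Big\{\log B(s)+\sum_{i=s+1}^t\ell_w(X_i)\Big\}.
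\end{equation}
By Theorem~\ref{thm:lfd}(i), $\bE^\mu e^{\ell_w}\le1$ for all $\mu\in\Pm$. Let $n_0=\lfloor2\gamma\rfloor$. Then $\sum_{s<n_0}B(s)\le n_0(1+\log_2n_0)\le4\gamma b$, and $K\le\gamma^{\delta/2}$ by \eqref{eq:sizes}. Ville's inequality for each $(w,s)$ gives
\[
\bP_\infty^\mu(\cT\le n_0)\le4be^{-\delta b/2}\le32/(\delta^2b)\le1/2.
\]
Hence $\bE_\infty^\mu[\cT]\ge(n_0+1)/2\ge\gamma$.

\emph{Step 2: Reduction to one passage time.} Let $D=D_0(\gamma^{1+\epsilon})\ge1$. It is finite, since the oracle can stop at a deterministic time. Let $B$ be the largest power of two not exceeding $\max\{1,\delta D\}$. Let $N$ be the least multiple of $B$ with $N\ge D/\delta$. Then
\begin{equation}\label{eq:BN}
N\le(1+\delta)D/\delta,\qquad B/N\ge\delta^2/3.
\end{equation}
Fix $\nu\in\Pn$. We will find $w^*\in\cW$ such that, for independent copies $\ell_1,\ell_2,\ldots$ of $\ell=\ell_{w^*}(X)$ with $X\sim\nu$, the time
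\[
\sigma=\inf\Big\{t\ge1:\log B+\sum_{i\le t}\ell_i\ge(1+\delta)b\Big\}
\]
satisfies
\begin{equation}\label{eq:goal}
\bE[\sigma\wedge N]\le(1+5\delta)D.
\end{equation}

This suffices. For any $\tau$, the first $s\ge\tau-1$ with $B(s)\ge B$ satisfies $s-\tau+1\le\delta D$. Start independent copies of $\sigma$ after times $s,s+N,s+2N,\ldots$, and run each for at most $N$ steps. By \eqref{eq:unrolled}, $\cT$ occurs no later than the first passage, whatever the pre-change data are. By \eqref{eq:goal}, each copy fails with probability at most $2\delta$. Wald's identity gives
\[
\WADD^{\mu,\nu}(\cT)\le\delta D+\frac{(1+5\delta)D}{1-2\delta}\le(1+\epsilon)D.
\]

\emph{Step 3: One pair dominated in every coordinate.} For $w\ne0$, let $(\mu_w,\nu_w)$ be the pair of Theorem~\ref{thm:lfd}(ii) for $U_w$, and let $L_w=d\nu_w/d\mu_w$. For $0\le k\le m$, define
\[
q_k=\max_{w\in\cW}\bE^\nu u_k(f_w),\qquad \hat q^{\,w}_k=\bE^{\nu_w}u_k(L_w),
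\]
and put $\eta=M^{-1}\sum_kq_k$. We have $q\ge0$ because $f_0\equiv1$, and $\hat q^{\,w}\ge0$ by Lemma~\ref{lem:tilt}. The two parts of Theorem~\ref{thm:lfd} give, for $w\ne0$,
\begin{equation}\label{eq:scalar}
w\cdot q\ge\bE^\nu U_w(f_w)\ge v(U_w)\ge w\cdot\hat q^{\,w}\ge0.
\end{equation}

We pass from these scalar inequalities to a vector inequality, in the spirit of \cite{blackwell}. Given a probability vector $\chi$ on $\{0,\ldots,m\}$, take $w_k=\max\{1,\lceil M\chi_k\rceil\}$. Then $M\chi_k\le w_k\le M\chi_k+1$, so
\[
\chi\cdot\hat q^{\,w}\le w\cdot\hat q^{\,w}/M\le w\cdot q/M\le\chi\cdot q+\eta.
\]
By the minimax theorem for matrix games, there is a probability vector $\pi$ on $\cW\setminus\{0\}$ such that
\begin{equation}\label{eq:vector}
\hat q_k:=\sum_w\pi_w\hat q^{\,w}_k\le q_k+\eta\quad\text{for all }k.
\end{equation}

The mixtures $\bar\mu=\sum_w\pi_w\mu_w$ and $\bar\nu=\sum_w\pi_w\nu_w$ are admissible in the definition of $D_0$. Consider the experiment in which each observation also reveals its mixture label $w$. Its log-likelihood ratio $\xi$ satisfies, after the change,
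\[
\bE e^{-\xi}\le1,\qquad\bE u_k(e^\xi)=\hat q_k.
\]
Every stopping time for $(\bar\mu,\bar\nu)$ is a stopping time in this experiment, with the same ARL and $\CADD$. Apply Lemma~\ref{lem:lower} to the labelled experiment, with $\gamma'=\gamma^{1+\epsilon}$ and $a=\log(\delta^2\gamma'/N)\le2b$. We obtain
\begin{equation}\label{eq:oracle}
\bE[\hat\sigma\wedge N]\le D+\delta^2N.
\end{equation}

\emph{Step 4: Drift and jumps of one score.} Let $w^*$ attain the maximum defining $q_0$. By \eqref{eq:scalar}, $\bE^\nu u_0(f_w)\ge-M\sum_{k\ge1}q_k$ for every $w$. Concavity of $u_0$ and \eqref{eq:score} then give
\[
\bE u_0(e^\ell)\ge(1-M^{-2})q_0-M^{-1}\sum_{k\ge1}q_k\ge q_0-\eta.
\]
Thus $\bE e^{-\theta g(\ell)}\le e^{-\theta h(q_0-\eta)}$. Put $J(x)=x-g(x)\ge0$, and note that $e^{-\theta\delta b}=\delta^2$. By Ville's inequality, with probability at least $1-\delta^2$,
\begin{equation}\label{eq:drift}
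\sum_{i\le t}\ell_i\ge th(q_0-\eta)-\delta b+\sum_{i\le t}J(\ell_i)\quad\text{for all }t.
\end{equation}
Moreover, $\ell_{w^*}\ge\log f_w-\delta h$ for every $w$, by \eqref{eq:score} and \eqref{eq:sizes}. Since $u_k\le1$ vanishes on $[0,A_{k-1}]$,
\begin{equation}\label{eq:jumps}
\bP(\ell>h_{k-1}-\delta h)\ge q_k,\qquad1\le k\le m.
\end{equation}

\emph{Step 5: The case $N\eta>\delta^2$.} Let $\bar q=\bP(\ell>(1-\delta)h)$. On this event $J(\ell)\ge\delta h/2$, and \eqref{eq:jumps} gives $q_0+m\bar q\ge M\eta$. Take $t=\lfloor D\rfloor\ge\delta N/3$. The number $Y$ of such events among $\ell_1,\ldots,\ell_t$ satisfies $\bE e^{-Y}\le e^{-t\bar q/2}$. Hence $Y\ge t\bar q/2-2\Lambda$ with probability at least $1-\delta^2$. When \eqref{eq:drift} also holds,
\begin{align*}
\sum_{i\le t}\ell_i&\ge th\Big(q_0+\frac{\delta\bar q}4-\eta\Big)-2\delta b\\
&\ge th\eta\,\frac{\delta M}{8m}-2\delta b\ge\frac{\delta^4Mh}{24m}-2\delta b\ge2b,
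\end{align*}
where we used \eqref{eq:sizes} and $M\ge\delta^{-10}$. So $\bE[\sigma\wedge N]\le D+2\delta^2N$, and \eqref{eq:goal} follows from \eqref{eq:BN}.

\emph{Step 6: The case $N\eta\le\delta^2$.} By Lemma~\ref{lem:tilt} and Ville's inequality, with probability at least $1-\delta^2$,
\begin{equation}\label{eq:oracledrift}
\sum_{i\le t}(\xi_i\wedge h_2)\le(1+7\delta)th\hat q_0+\delta b\quad\text{for all }t.
\end{equation}

We now couple the jumps. Let $\kappa$ be the largest $k\in\{1,\ldots,m\}$ with $\xi\ge h_k$. Let $\kappa'$ be the largest $k\in\{1,\ldots,m\}$ with $\ell>h_{k-1}-\delta h$. Each is zero if no such $k$ exists. By \eqref{eq:vector} and \eqref{eq:jumps},
\[
\bP(\kappa\ge k)\le\hat q_k\le\bP(\kappa'\ge k)+\eta,\qquad1\le k\le m.
\]
Take $V$ uniform on $[0,1)$ and $V'=V-\eta$ modulo one. Realize $\{\kappa\ge k\}$ as $\{V<\bP(\kappa\ge k)\}$, and realize $\kappa'$ from $V'$ in the same way. Then $\kappa\le\kappa'$ whenever $V\ge\eta$. Draw $\xi$ and $\ell$ from their conditional laws given $\kappa$ and $\kappa'$, and let $(\xi_i,\ell_i)$ be independent copies of this pair.

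On $\{\kappa\le\kappa'\}$ we have
\begin{equation}\label{eq:coupled}
\min\{(\xi-h_2)^+,2b\}\le(1+\delta)^2J(\ell).
\end{equation}
Indeed, the left side is zero if $\kappa\le1$. Otherwise $J(\ell)\ge\ell-(1-\delta)h>h_{\kappa-1}-h$, so the right side exceeds $h_{\kappa+1}-h_2$. This is at least $\xi-h_2$ if $\kappa<m$, and at least $2b$ if $\kappa=m$.

With probability at least $1-3\delta^2$, the bounds \eqref{eq:drift} and \eqref{eq:oracledrift} hold, and \eqref{eq:coupled} holds for all $i\le N$. On this event suppose that $t=\hat\sigma\le N$, and put
\[
Q=th\hat q_0+\sum_{i\le t}J(\ell_i)\ge0.
\]
By \eqref{eq:oracledrift},
\[
a\le(1+7\delta)th\hat q_0+\delta b+\sum_{i\le t}(\xi_i-h_2)^+.
\]
All terms on the right are nonnegative and $a\le2b$, so the inequality survives when each summand is capped at $2b$. Then \eqref{eq:coupled} gives $a\le(1+7\delta)Q+\delta b$. Since $Q\ge0$ and $a\le2b$, it follows that $Q\ge a-15\delta b$. By \eqref{eq:drift} and \eqref{eq:vector},
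\[
\sum_{i\le t}\ell_i\ge Q-2Nh\eta-\delta b\ge a-17\delta b.
\]
Finally, \eqref{eq:BN} and \eqref{eq:large} give
\[
a+\log B\ge(1+\epsilon)b+\log(\delta^4/3)\ge(1+19\delta)b.
\]
Therefore $\sigma\le\hat\sigma$. Together with \eqref{eq:oracle} and \eqref{eq:BN}, this shows
\[
\bE[\sigma\wedge N]\le\bE[\hat\sigma\wedge N]+3\delta^2N\le(1+5\delta)D.
\]
This is \eqref{eq:goal}, and the proof is complete.\qed

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

\emph{Upper bound.} The function $\phi(x)=\min\{x^+,1\}$ is $1$-Lipschitz. Hence $\bE^\mu\phi\le0.15$ on $\Pm$ and $\bE^\nu\phi\ge0.25$ on $\Pn$. The score $\ell=0.4(\phi-0.2)$ satisfies $\ell\le0.32$ and $\bE^\nu\ell\ge0.02$. By Hoeffding's lemma, $\log\bE^\mu e^\ell\le-0.02+0.4^2/8=0$. Now apply \eqref{eq:wald}.

\emph{The KL-closest pair.} The program of \cite{xie} minimizes $\KL(\nu\|\mu)$ over pairs in the two balls that are supported on $\{0,1,R\}$. With $\zeta=e^{-6N}/(2N)$, consider
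\[
\tilde\mu=(0.9,\ 0.1-\zeta,\ \zeta),\quad
\tilde\nu=\big(0.1,\ 0.9-\tfrac1{2N},\ \tfrac1{2N}\big).
\]
Each spends exactly its transport budget between $1$ and $R$. Their ratio $L=\tilde\nu/\tilde\mu$ has $L(0)=1/9$, $8\le L(1)\le9$ and $L(R)=e^{6N}$. Both $L$ and $\log L$ are increasing and are steeper between $1$ and $R$ than between $0$ and $1$. Their Lipschitz constants on the three points are thus their slopes between $1$ and $R$. Consequently, every feasible pair satisfies
\[
\bE^\mu L\le\bE^{\tilde\mu}L=1,\qquad\bE^\nu\log L\ge\KL(\tilde\nu\|\tilde\mu).
\]
As in Corollary~\ref{cor:kl}, every minimizer has $d\nu=L\,d\mu$. Since $r_1<0.1$, its $\mu$ charges both $0$ and $1$. The score of $T$ therefore equals $\log L$ at these two points.

\emph{The threshold.} Let $b'$ be the threshold of $T$. A run of $k=\max\{1,\lceil b'/\log8\rceil\}$ ones triggers an alarm. Under $\mu_0$, the mean waiting time for such a run is $10+\cdots+10^k$. So $\gamma\le12\cdot10^{(b')^+/\log8}$, which implies $e^{b'}\ge(\gamma/12)^{0.9}$.

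\emph{The delay.} The distribution $\nu'=(\frac34,\frac14-\frac1N,\frac1N)$ is obtained from $\nu_0$ by moving mass $0.65$ from $1$ to $0$, so $\nu'\in\Pn$. It satisfies
\[
\bE^{\nu'}\big[\sqrt L\,\mathbf 1\{X\ne R\}\big]\le\tfrac34\cdot\tfrac13+\tfrac14\cdot3=1.
\]
Let the change to $\nu'$ occur at $\tau=1$. The outlier appears by time $t$ with probability at most $t/N$. By Ville's inequality for each starting time, the probability of an alarm by time $t$ with no outlier is at most $te^{-b'/2}$. Hence $\bP(T\le t)\le t\rho$ with $\rho=1/N+(\gamma/12)^{-0.45}$, and
\[
\bE[T]\ge\sum_{t\ge0}(1-t\rho)^+\ge\frac1{2\rho}\ge\tfrac14\min\{N,(\gamma/12)^{0.45}\}.
\]
This proves the proposition.\qed

\begin{thebibliography}{99}

\bibitem{page} E.~S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol.~41, 1954.

\bibitem{lorden} G.~Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol.~42, 1971.

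\bibitem{moustakides} G.~V. Moustakides, ``Optimal stopping times for detecting changes in distributions,'' \emph{Ann. Statist.}, vol.~14, 1986.

\bibitem{uvm} J.~Unnikrishnan, V.~V. Veeravalli, and S.~P. Meyn, ``Minimax robust quickest change detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{molloy} T.~L. Molloy and J.~J. Ford, ``Misspecified and asymptotically minimax robust quickest change detection,'' \emph{IEEE Trans. Signal Process.}, vol.~65, 2017.

\bibitem{xie} L.~Xie, ``Minimax robust quickest change detection using Wasserstein ambiguity sets,'' arXiv:2204.13034, 2022.

\bibitem{gao} R.~Gao, L.~Xie, Y.~Xie, and H.~Xu, ``Robust hypothesis testing using Wasserstein uncertainty sets,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{xgx} L.~Xie, R.~Gao, and Y.~Xie, ``Robust hypothesis testing with Wasserstein uncertainty sets,'' arXiv:2105.14348, 2021.

\bibitem{xlv} L.~Xie, Y.~Liang, and V.~V. Veeravalli, ``Distributionally robust quickest change detection using Wasserstein uncertainty sets,'' in \emph{Proc. AISTATS}, 2024.

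\bibitem{shin} J.~Shin, A.~Ramdas, and A.~Rinaldo, ``E-detectors: A nonparametric framework for sequential change detection,'' \emph{New England J. Statist. Data Sci.}, vol.~2, 2024.

\bibitem{safe} P.~Gr\"unwald, R.~de~Heide, and W.~Koolen, ``Safe testing,'' \emph{J. Roy. Statist. Soc. Ser. B}, vol.~86, 2024.

\bibitem{numeraire} M.~Larsson, A.~Ramdas, and J.~Ruf, ``The numeraire e-variable and reverse information projection,'' \emph{Ann. Statist.}, vol.~53, 2025.

\bibitem{grow} A.~Ram, M.~Larsson, J.~Ruf, and A.~Ramdas, ``Strong duality for the GROW criterion,'' arXiv:2606.24768, 2026.

\bibitem{ramramdas} A.~Ram and A.~Ramdas, ``Asymptotically optimal sequential change detection for bounded means,'' arXiv:2602.05272, 2026.

\bibitem{ramdas} A.~Ramdas, ``A complete characterization of sequential testability and change detectability in i.i.d. models,'' arXiv:2609.05752, 2026.

\bibitem{pollak} M.~Pollak, ``Optimal detection of a change in distribution,'' \emph{Ann. Statist.}, vol.~13, 1985.

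\bibitem{kuhn} P.~Mohajerin Esfahani and D.~Kuhn, ``Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations,'' \emph{Math. Program.}, vol.~171, 2018.

\bibitem{kleywegt} R.~Gao and A.~Kleywegt, ``Distributionally robust stochastic optimization with Wasserstein distance,'' \emph{Math. Oper. Res.}, vol.~48, 2023.

\bibitem{daniely} A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz, ``Strongly adaptive online learning,'' in \emph{Proc. ICML}, 2015.

\bibitem{hul} J.-B. Hiriart-Urruty and C.~Lemar\'echal, \emph{Convex Analysis and Minimization Algorithms I}. Springer, 1993.

\bibitem{lai} T.~L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

\bibitem{blackwell} D.~Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol.~6, 1956.

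\end{thebibliography}

\end{document}
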